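# The Statistical Price of Warm Starts in Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse reduced-rank regression combines a group lasso penalty with a rank constraint. With $q$ responses, $p$ predictors, $s\ge q$ relevant predictors and a signal of rank two, its global minimizer lowers the prediction error bound from the order $sq$ of the group lasso to $s\log p$. At scale, however, it is fitted by alternating minimization, warm-started along a decreasing sequence of penalties. We ask how much of the gain survives. At the true rank, none does in the worst case, even for orthonormal designs and with random restarts. More generally, for standardized designs whose Gram matrix is within $\rho$ of the identity, and $p$ polynomially large in $s$ and the number of iterations, the best worst-case error over all ranks and penalty sequences is of order
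$$s\,\big\{\rho^2q+(q^2\log p)^{1/3}\big\}.$$
One iteration from a random start attains this order at working rank $(q^2\log p)^{1/3}$. For orthonormal designs no other order of rank does, although the true rank is two.

## 1 Introduction

Large cohort studies record many outcomes on the same individuals, and a few latent factors often drive them. Sparse reduced-rank regression (SRRR) exploits this by solving
$$\text{minimize}\quad F_\lambda(B)=\tfrac12\|Y-XB\|_F^2+\lambda\sum_{j=1}^p\|B_j\|\qquad\text{s.t.}\quad \operatorname{rank}(B)\le r, \tag{1}$$
where $B_j$ is the $j$th row of $B$ (Chen, Huang, 2012; Bunea et al., 2012). The oracle inequalities for (1) concern its global minimizer.

Qian et al. (2020) scale (1) to the UK Biobank. They run alternating minimization down a grid of penalties, start each fit from the previous one, and certify the omitted variables by an optimality check. They caution that this need not give a global minimizer, but report no clear harm from warm starts. They also find that overestimating the rank costs little. These observations suggest a question: *what prediction error does the warm-started path deliver, and at which rank should it be run?* We answer it up to constants.

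**What is lost.** The algorithm sees an inactive variable only through the $r$ response directions it currently uses. A strong factor and the noise of its variables can occupy all of these directions. A second factor then stays invisible until the penalty is small enough to admit a flood of null variables.

**What extra rank recovers.** Spare directions capture a fraction of about $r/q$ of an undiscovered factor, which helps to reveal it. They also force $\lambda^2\gtrsim r$, which increases shrinkage. The two effects balance at $r\asymp(q^2\log p)^{1/3}$.

### 1.1 Model and Benchmarks

We observe $Y=XB^*+E\in\mathbb R^{n\times q}$, where $E$ has independent $N(0,1)$ entries. The loss is $L(B)=\|X(B-B^*)\|_F^2$. Let $\mathcal B(s,k)$ be the set of $p\times q$ matrices with rank at most $k$ and at most $s$ nonzero rows. Let $\mathcal X(\rho)$ be the set of designs with unit-norm columns $x_j$ and $\|X^\top X-I\|_{op}\le\rho$. Write $\ell=\log p$. Throughout, $p\ge2$,
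$$0\le\rho\le\tfrac12,\qquad C_0\ell\le q\le s\le p^{1/5}, \tag{2}$$
where $C_0$ is a large absolute constant. In particular $p$ is large. The letters $c,C$ denote positive absolute constants.

For $k=2$, the worst-case losses compare as follows.

| Method | Loss divided by $s$ | Source |
|---|---|---|
| Global minimizer of (1), $r=2$ | $\lesssim\log p$ | She (2017) |
| Group lasso, $r=q$ | $\lesssim q$ | Lounici et al. (2011) |
| Warm starts and restarts, $r=2$ | $\gtrsim q$ | Theorem 1 |
| Warm starts and restarts, best $r$ | $\asymp\rho^2q+(q^2\log p)^{1/3}$ | Corollary 1 |

## 2 Warm-Started Alternating Minimization

A *frame* is a matrix $V\in\mathbb R^{q\times r}$ with $V^\top V=I$. Write $B=UV^\top$. The **U-step** returns the unique minimizer $U_\lambda(V)$ of $U\mapsto F_\lambda(UV^\top)$. It is characterized by
$$X^\top(YV-XU)=\lambda N,\qquad \|N_j\|\le1,\qquad N_j=U_j/\|U_j\|\ \text{ if }U_j\ne0. \tag{3}$$
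The **V-step** returns a frame maximizing $\operatorname{Tr}(V^\top Y^\top XU)$. The span of every maximizer contains the range of $Y^\top XU$. All U-steps vanish when $\lambda\ge\lambda_{\max}=\max_j\|x_j^\top Y\|$.

Our lower bound allows more than the plain warm start.

**Definition 1.** A *run* of rank $r$ and length $T$ is a sequence $(\lambda_t,V_t,U_t)$ of at most $T$ steps, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $U_t=U_{\lambda_t}(V_t)$. Each $V_t$ comes from one of three moves.

- *Warm start:* a V-step from an earlier $U_i\neq0$.
- *Restart:* the $t$th member of a list of frames drawn independently of $(B^*,E)$.
- *Oracle start*, available when $5\sqrt q\le\lambda_t<\lambda_{\max}$: the frame of a global minimizer of (1).

The choice of $\lambda_t$, the move and $i$ may depend on $X$, $\lambda_{\max}$, the earlier iterates, their objective values relative to $F_\lambda(0)$, and external randomness. Ties are broken using only the set of optimal frames and external randomness.

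A V-step from $U=0$ is a complete tie, so it counts as a restart. Hence Algorithm 1 of Qian et al. (2020), warm-started on a decreasing grid, is a run.

## 3 Risk Analysis

**Theorem 1.** *Let $\ell\le r_0\le q$. There are $X\in\mathcal X(\rho)$ and a random $B^*\in\mathcal B(s,2)$, independent of $E$, with the following property. For every run of any rank $r$ and length $T$, with probability at least $1-CTp^{-1/4}$,*
$$\min_tL(U_tV_t^\top)\ge c\,s\Big\{r+q\Big(\rho^2+\sqrt{\ell/r_0}\Big)\mathbf 1(r\le r_0)\Big\}.$$

The minimum is over all iterates, so neither validation nor early stopping helps. Taking $r_0=\ell$ gives loss at least $csq$ at every rank $r\le\log p$, including the true rank.

**Theorem 2.** *Let $X\in\mathcal X(\rho)$, $B^*\in\mathcal B(s,k)$ and $100k\ell\le r\le q$. Put $\delta=\rho^2+\sqrt{k\ell/r}$ and let*
$$(1+3\delta)\sqrt r\le\lambda\le(1+4\delta)\sqrt r.$$
*Draw a uniform frame $V_0$. Let $U_0=U_\lambda(V_0)$, let $V_1$ be a V-step from $U_0$, and let $U_1=U_\lambda(V_1)$. With probability at least $1-C/p$, every $\hat B$ of rank at most $r$ with $F_\lambda(\hat B)\le F_\lambda(U_1V_1^\top)$ satisfies*
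$$L(\hat B)\le Cs(r+q\delta).$$

No condition is placed on the size or spacing of the singular values of $B^*$. The bound covers all later iterates at this $\lambda$. It also covers any path that makes one random restart at such a $\lambda$ and keeps the fit with the smaller objective.

For $k=2$ and $r_0=r$, the two theorems match at each rank $r\ge200\ell$. Optimizing the rank answers our question.

**Corollary 1.** *Let $\psi=\rho^2q+(q^2\ell)^{1/3}$.*

*(a) There are $X\in\mathcal X(\rho)$ and a random $B^*\in\mathcal B(s,2)$ such that, for any collection of runs of any ranks and total length $T$, all iterates have loss at least $cs\psi$ with probability at least $1-CTp^{-1/4}$.*

*(b) For every $X\in\mathcal X(\rho)$ and $B^*\in\mathcal B(s,2)$, the run in Theorem 2 with $r=\lceil(q^2\ell)^{1/3}\rceil$ has loss at most $Cs\psi$ with probability at least $1-C/p$.*

*Proof.* Part (b) is Theorem 2. For (a), apply Theorem 1 with $r_0=\psi\in[\ell,q]$ and take a union bound over the runs. Ranks $r>\psi$ lose at least $cs\psi$. For smaller ranks it suffices that $q(\rho^2+\sqrt{\ell/\psi})\ge\psi/2$. This is clear if $\rho^2q\ge\psi/2$. Otherwise $\psi\le2(q^2\ell)^{1/3}$, so $q\sqrt{\ell/\psi}\ge(q^2\ell)^{1/3}/\sqrt2$, and the inequality again follows. ∎

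On a logarithmic scale, the algorithm thus closes one third of the gap between $q$ and $\log p$ when $\rho=0$. For fixed $\rho>0$ it gains at most a constant factor.

## 4 How a Factor Hides

### 4.1 The Instance

Let $e_1,\dots,e_p\in\mathbb R^n$ be orthonormal and let $h=\lfloor s/3\rfloor$. Call the variables $1,\dots,2h$ *strong*, the variables $2h+1,\dots,3h$ *hidden*, and the rest *null*. Set $x_j=e_j$ unless $j$ is hidden, and
$$x_{2h+i}=\frac{\rho}{\sqrt2}(e_i+e_{h+i})+\sqrt{1-\rho^2}\,e_{2h+i},\qquad 1\le i\le h.$$
The Gram matrix has eigenvalues $1$ and $1\pm\rho$, so $X\in\mathcal X(\rho)$.

Put $\Theta=p^3$ and $\varepsilon=\rho^2+\frac1{240}\sqrt{\ell/r_0}$. Draw $v$ uniformly from the unit sphere of $\mathbb R^q$ and, independently, $w\sim N(0,\varepsilon I_q)$. Define $B^*\in\mathcal B(s,2)$ by
$$XB^*=\sum_{i=1}^h\big\{\Theta\,(e_i-e_{h+i})v^\top+e_{2h+i}w^\top\big\}. \tag{4}$$

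The opposite signs matter. Once a strong pair is active, its two residuals cancel in condition (3) for the attached hidden variable. That variable loses a fraction $\rho^2$ of its noise variance, and signal can replace this noise without being noticed.

### 4.2 The Trap

The first lemma shows that searching over frames changes a noise statistic only slightly. It is used in both theorems.

**Lemma 1.** *Let $\Phi:\mathbb R^{n\times r}\to\mathbb R$ be $2$-Lipschitz in Frobenius norm, with $\Phi(AO)=\Phi(A)$ for all orthogonal $O$. With probability at least $1-2e^{-rq}$, all frames $V,V'$ satisfy $|\Phi(EV)-\Phi(EV')|\le C\sqrt{rq}$.*

Let $\chi_r$ be the norm of a standard Gaussian vector in $\mathbb R^r$. Define $u$ by $\mathbb P(\chi_r\ge u)=p^{-1/2}$, and let $\tau=\sqrt\ell/120$.

**Lemma 2.** *We have $\sqrt r+\tau\le u\le\sqrt r+\sqrt\ell$ and $\mathbb P(\chi_r\ge u-\tau)\le2p^{-9/20}$.*

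**Lemma 3.** *Consider a run of rank $r\le r_0$ on the instance (4). With probability at least $1-CTp^{-1/4}$, the hidden rows of $U_t$ vanish whenever $\lambda_t\ge u-1$.*

Above $u-1$ the run therefore misses the second factor. Below $u-1$ the null variables alone cost more than $sq$. The proofs of these lemmas and of Theorem 1 are in Appendices A.1–A.4.

### 4.3 Extensions

**Proposition 1.**

*(a) Take $\rho=0$ and $\varepsilon=1/4$ in (4). For a run of any rank, with probability at least $1-CTp^{-1/4}$, every iterate with $\lambda_t\ge2\sqrt{r+\ell}$ has loss at least $csq$.*

*(b) For $\rho=0$, Theorem 1 also holds for the solutions returned by the screened Algorithm 2 of Qian et al. (2020), run without covariates, missing values or rescaling. Here $T$ counts inner iterations.*

*(c) On the instance of Corollary 1(a), with probability at least $1-C/p$, the $3h$ largest values of $\|x_j^\top Y\|$ identify the support. Rank-two least squares on these variables then has loss at most $Cs$.*

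The proof is in Appendix A.8. Part (a) covers the penalty $A\sqrt{r+\ell}$, with $A$ large, that She (2017) prescribes for the global minimizer. Part (c) shows that the instance is computationally easy. Screening can place every hidden variable in the working set, but the U-step still sets them to zero.

## 5 What One Iteration Recovers

In the setting of Theorem 2, let $S$ be a set of size $s$ containing the row support of $B^*$. The next two lemmas hold together with probability at least $1-C/p$.

**Lemma 4.** *Let $J=\{j\in S:\|(U_0)_j\|\le\delta\lambda\}$. Then*
$$\sum_{j=1}^p\min\{1,\|(U_0)_j\|/\lambda\}\le13s\qquad\text{and}\qquad\|B_J^*\|_F^2\le Csq\delta.$$

**Lemma 5.** $\|XB^*(I-V_1V_1^\top)\|_F^2\le Csq\delta$.

The first U-step may be a poor estimate, since it sees only a fraction $r/q$ of the signal. Lemma 4 says that it nevertheless gives weight at least $\delta$ to the rows that matter. Lemma 5 says that these weights suffice for the V-step to find the factors. The proofs, and that of Theorem 2, are in Appendices A.5–A.7.

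## 6 Related Work

Bunea et al. (2012) and She (2017) prove oracle inequalities for the global minimizer of (1), and convergence of alternating schemes to stationary points. Dubois et al. (2019) and Qian et al. (2020) prove linear convergence near a global minimizer. Ma et al. (2020) analyze a different, spectrally initialized estimator under lower bounds on the singular values. Wen et al. (2022) emphasize the gap between the theory for global minimizers and computed solutions, and state error bounds for a different, $\ell_0$-based algorithm. We know of no earlier determination of the risk of the path computed for (1).

For single-response regression with nonconvex penalties, warm starts attain optimal rates on well-conditioned designs (Wang et al., 2014). The lower bounds for local descent of Zhang et al. (2017) use ill-conditioned designs. For the factored nuclear-norm problem, McRae, Zhang (2026) show that a small restricted isometry constant makes the landscape benign at the true rank. Theorem 1 shows that combining a row penalty with a rank constraint behaves differently, even for orthonormal designs.

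For orthonormal designs, alternating minimization is a thresholded subspace iteration, as in sparse PCA (Journée et al., 2010; Ma, 2013). Celentano et al. (2020) give lower bounds for a bounded number of first-order iterations in proportional asymptotics. Iakovidis, Pensia (2026) give a deterministic counterexample for a restarted truncated power method. These results do not give a tradeoff in the working rank.

Several of our tools are borrowed. Comparison with a run confined to a subset of variables resembles the oracle sequence of Ma (2013). Lemma 1 adapts a symmetrization of Schechtman (2006) from spheres to frames. Oversampling a random start is standard in randomized linear algebra (Halko et al., 2011). The estimator in Proposition 1(c) is the diagonal thresholding of Johnstone, Lu (2009).

## 7 Summary and Discussion

In the computed SRRR path, the rank limits both the complexity of the model and the number of directions in which new variables can be detected. The second role can make the best working rank far larger than the true one. This gives a reason to overestimate the rank that the theory of global minimizers does not show.

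The results have limits. They concern worst-case rates under (2), with unoptimized constants, and do not imply that any particular UK Biobank fit is poor. The class $\mathcal X(\rho)$ forces $n\ge p$, which is a favorable setting for the algorithm in Theorem 1 but a restriction in Theorem 2. The lower bound needs $T\ll p^{1/4}$. It does not cover initialization from a full-rank fit or changes of rank within a run. The upper bound uses one random restart, and we do not know whether a fine grid without restarts attains it. The sharp dependence on a growing true rank $k$ is also open.

## A Proofs

We use four standard facts. The third is Lemma 1 of Laurent, Massart (2000); for the others see Vershynin (2018).

1. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Kx$ with probability at most $e^{-x^2/2}$.
2. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.
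3. For $a_i\ge0$ and independent standard normal $g_i$, we have $\sum a_ig_i^2\ge\sum a_i-2\|a\|\sqrt x$ with probability at least $1-e^{-x}$.
4. (Dudley.) Suppose the increments of a process have subgaussian norm at most $K$ times a metric with covering numbers $\mathcal N(\eta)$. Then its oscillation is at most $CK(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+x\cdot\text{diameter})$ with probability at least $1-2e^{-x^2}$.

### A.1 Proof of Lemma 1

Fix $V,V'$ and let $d=\|V-V'\|_{op}$. Choose an orthogonal $O$ such that $V^\top V'O$ is symmetric and positive semidefinite, and put $A_\pm=(V\pm V'O)/2$. Then $A_+^\top A_-=0$, so $EA_+$ and $EA_-$ are independent. If $\theta$ is the largest principal angle between the spans of $V$ and $V'$, then
$$4\|A_-\|_{op}^2=2-2\cos\theta\le2\sin^2\theta\le2d^2.$$
Now
$$\Phi(EV)-\Phi(EV')=\Phi(EA_++EA_-)-\Phi(EA_+-EA_-).$$
Given $EA_+$, this is distributed as an odd, $Cd$-Lipschitz function of a standard Gaussian matrix. It therefore has mean zero and subgaussian norm at most $Cd$. In operator norm, the frames have covering numbers at most $(1+2/\eta)^{rq}$. Apply Dudley's inequality with $x=\sqrt{rq}$. ∎

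### A.2 Proof of Lemma 2

Gaussian concentration gives $u\le\sqrt r+\sqrt\ell$. Let $\varphi$ be the density of $\chi_r$. For $0<y\le\sqrt r+2\sqrt\ell$,
$$-(\log\varphi)'(y)=y-\frac{r-1}{y}\le2\big(y-\sqrt{r-1}\big)\le6\sqrt\ell.$$
Hence $\varphi(y-\tau)\le p^{1/20}\varphi(y)$ on this range, and
$$\mathbb P(\chi_r\ge u-\tau)\le p^{1/20}p^{-1/2}+\mathbb P(\chi_r\ge\sqrt r+2\sqrt\ell-\tau)\le2p^{-9/20}.$$
Since $\inf_r\mathbb P(\chi_r\ge\sqrt r)>0$ and $p$ is large, this forces $u-\tau\ge\sqrt r$. ∎

### A.3 Proof of Lemma 3

Write $z_j=Y^\top e_j$, $g_j=E^\top e_j$ and $\gamma=2\sqrt q$. Thus $z_j$ equals $\pm\Theta v+g_j$, $w+g_j$ or $g_j$ according as $j$ is strong, hidden or null. Let $\mathcal E$ be the event that:

- $\|g_j\|\le\gamma$ for all $j$, and $\|z_j\|\le1.4\sqrt q$ for hidden $j$;
- $\varepsilon q/2\le\|w\|^2\le q$ and $\|(g_1,\dots,g_{2h})\|_{op}\le C\sqrt s$;
- all $T$ restart frames satisfy $\|V^\top v\|\ge1/p$.

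A coordinate of $v$ has density at most $C\sqrt q$. With the standard facts, this gives $\mathbb P(\mathcal E^c)\le CT\sqrt q/p$.

*The reduced run.* Apply the same decision rules and external randomness to the problem with the hidden columns deleted. Its design is orthonormal, so its U-step is
$$U_j=d_jV^\top z_j,\qquad d_j=(1-\lambda/\|V^\top z_j\|)_+.$$
Its frames $V_t$ are independent of the hidden $z_j$, each of which is $N(0,(1+\varepsilon)I_q)$. By Lemma 2, outside an event of probability $2Thp^{-9/20}\le Tp^{-1/4}$, all $t$ and all hidden $j$ satisfy
$$\|V_t^\top z_j\|\le\sqrt{1+\varepsilon}\,(u-\tau). \tag{5}$$
Assume (5) and $\mathcal E$. Since $u\le2\sqrt{r_0}$,
$$\sqrt{1-\rho^2}\,\|V_t^\top z_j\|\le\Big(1+\tfrac1{480}\sqrt{\ell/r_0}\Big)(u-\tau)\le u-\tau/2. \tag{6}$$

*Every frame of the reduced run has $\|V^\top v\|\ge1/p$.* For restarts this is part of $\mathcal E$.

An oracle frame maximizes $\sum_j(\|V^\top z_j\|-\lambda)_+^2$, and the maximum is at least $(\lambda_{\max}-\lambda)^2$. So some $j$ has $\|V^\top z_j\|\ge\lambda_{\max}/\sqrt p\ge(\Theta-\gamma)/\sqrt p$. The claim follows from $\|V^\top z_j\|\le\Theta\|V^\top v\|+\gamma$.

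For a warm start from $(V,U)$, assume inductively that $\|V^\top v\|\ge1/p$, and put $b=VV^\top v/\|V^\top v\|$. The new span contains $y=\sum_jd_j(z_j^\top b)z_j$. A strong variable contributes $\alpha_j(\Theta v\pm g_j)$ with $\alpha_j\ge d_jp^2/2$. The largest $d_j$ is positive and belongs to a strong variable, so $\alpha=\sum\alpha_j\ge p^2\max_jd_j/2>0$. The null variables contribute a vector of norm at most $p\gamma^2\max_jd_j\le2\alpha$. Hence $\|y/\alpha-\Theta v\|\le\gamma+2$, and the new frame has $\|V^\top v\|\ge1/2$.

*The hidden variables satisfy (3).* Let $\pi(y)=y\min(1,\lambda/\|y\|)$. For a reduced U-step and $j=2h+i$,
$$(YV-XU)^\top x_j=\frac{\rho}{\sqrt2}\big\{\pi(V^\top z_i)+\pi(V^\top z_{h+i})\big\}+\sqrt{1-\rho^2}\,V^\top z_j. \tag{7}$$
If $\lambda\ge5\sqrt q$, its norm is at most $\lambda/\sqrt2+1.4\sqrt q<\lambda$ for *every* frame. At such penalties the full and reduced problems therefore have the same globally optimal frames.

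Now let $V=V_t$ and $\lambda=\lambda_t\ge u-1$. Both $V^\top z_i$ and $-V^\top z_{h+i}$ lie in the ball of radius $\gamma$ about $\Theta V^\top v$. All points of this ball have norm at least $p^2/2$, so $\pi$ is $(2\lambda/p^2)$-Lipschitz on it. As $\pi$ is odd, the braces in (7) have norm at most $4\gamma\lambda/p^2\le\lambda/p$. By (6), the norm of (7) is at most $\lambda/p+u-\tau/2\le\lambda$, since $\tau\ge4$ for large $p$. So the reduced U-step, padded with zeros, is the full U-step.

Finally, $\lambda_{\max}$ is attained at a strong variable and is the same in both problems. By induction on $t$, the two runs make the same decisions and have the same iterates while $\lambda_t\ge u-1$. ∎

### A.4 Proof of Theorem 1

Work on $\mathcal E$, and consider an iterate $\hat B=UV^\top$ at penalty $\lambda$.

*Small penalties.* Suppose $\lambda<u-1$. The null columns are orthogonal to all others, so $L(\hat B)\ge\Phi(EV)^2$, where
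$$\Phi(A)^2=\sum_{j\text{ null}}\big(\|e_j^\top A\|-u+1\big)_+^2.$$
For one fixed frame $V'$, $\Phi(EV')^2$ is at least a $\mathrm{Binomial}(p-3h,p^{-1/2})$ variable. It thus exceeds $\sqrt p/4$ with probability at least $1-e^{-c\sqrt p}$. On the event of Lemma 1, all frames then satisfy $\Phi(EV)\ge p^{1/4}/2-Cq\ge p^{1/5}$. So $L(\hat B)\ge sq$, which implies the claim.

*Shrinkage.* Suppose $\lambda\ge u-1\ge\sqrt r+\tau-1$. Each strong row of $B^*$ is within $\|w\|$ of $\pm\Theta v$. If at least $h$ strong rows have $\|\hat B_j-B_j^*\|>\Theta/4$, then $L(\hat B)\ge h\Theta^2/32\ge sq$.

Otherwise there is a set $A$ of $h$ strong rows on which $\hat B_j\ne0$ and $|\langle\hat B_j,v\rangle|\ge\|\hat B_j\|/2$. Put $b=VV^\top v$. By (3), $|x_j^\top(Y-X\hat B)b|\ge\lambda/2$ for $j\in A$. The columns $X_A$ are orthonormal, so
$$\sqrt{L(\hat B)}\ge\|X_A^\top X(B^*-\hat B)b\|\ge\tfrac12\lambda\sqrt h-C\sqrt s\ge\tfrac14\lambda\sqrt h.$$
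The last step holds because $\tau$ is large. In both cases $L(\hat B)\ge csr$.

*The missed factor.* If also $r\le r_0$, Lemma 3 gives $e_j^\top X\hat B=0$ for hidden $j$. Hence $L(\hat B)\ge h\|w\|^2\ge csq\varepsilon$. Averaging the last two bounds completes the proof. ∎

### A.5 Proof of Lemma 4

Here and in A.6, write $V=V_0$, $U=U_0$ and
$$\Sigma=X^\top X,\qquad\beta=B^*V,\qquad\Delta=\beta-U,\qquad\xi=X^\top EV,\qquad R=YV-XU.$$
Note that $\delta\le1/2$ and $\lambda\le3\sqrt r$. Let $W\in\mathbb R^{q\times k}$ have orthonormal columns whose span contains the row space of $B^*$. With probability at least $1-C/p$,
$$\sigma_{\min}(V^\top W)\ge\tfrac12\sqrt{r/q},\qquad\max_j\|\xi_j\|\le\sqrt r+2\sqrt\ell\le\lambda-\delta\sqrt r, \tag{8}$$
$$\|X_S^\top E\|_{op}^2\le Cs,\qquad\max_{|A|\le13s}\|X_A^\top E\|_{op}^2\le Cs\ell. \tag{9}$$
For the first bound, represent $V^\top W$ as the first $r$ rows of $G(G^\top G)^{-1/2}$, with $G$ a $q\times k$ Gaussian matrix, and use fact 2. The others follow from facts 1 and 2 and union bounds.

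*Total weight.* Condition (3) reads $\xi+\Sigma\Delta=\lambda N$. Take the inner product with $\Delta$. By (8), rows outside $S$ contribute nonpositively to $\langle\Delta,\lambda N-\xi\rangle$. So $\frac12\|\Delta\|_F^2\le2\lambda\sqrt s\|\Delta\|_F$, that is,
$$\|\Delta\|_F\le4\lambda\sqrt s. \tag{10}$$
Let $\eta=(\Sigma-I)\Delta$, so that $\|\eta\|_F^2\le16\delta\lambda^2s$. If $j\notin S$ and $U_j\neq0$, then $\lambda N_j+U_j=\xi_j+\eta_j$. Thus
$$\|U_j\|\le\|\eta_j\|-\delta\sqrt r\le\frac{\|\eta_j\|^2}{4\delta\sqrt r}.$$
Summing gives $\sum_{j\notin S}\|U_j\|\le12\lambda s$, which proves the first claim.

*Leaving out a fixed set.* Condition on $V$ and fix $A\subseteq S$. Let $R^A$ be the residual of the U-step with the rows in $A$ forced to zero. Let $P$ project onto the span of $X_{A^c}$, and put $\Omega=X_A^\top(I-P)X_A$. Since $\Omega$ is a Schur complement of $\Sigma$, its eigenvalues lie in $[1/2,3/2]$. Moreover,
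$$\|PX_A\|_{op}^2=\|\Sigma_{AA^c}\Sigma_{A^cA^c}^{-1}\Sigma_{A^cA}\|_{op}\le2\rho^2,\qquad\operatorname{Tr}\Omega\ge(1-2\rho^2)|A|.$$
Decompose
$$X_A^\top R^A=M+G,\qquad M=\Omega\beta_A+X_A^\top PR^A,\qquad G=X_A^\top(I-P)EV.$$
The matrix $M$ depends on the noise only through $PEV$. It is therefore independent of $G$, whose $r$ columns are independent $N(0,\Omega)$ vectors. By facts 1 and 3, with probability at least $1-3e^{-2s}$,
$$\langle M,G\rangle\ge-C\sqrt s\|M\|_F,\qquad\|G\|_F^2\ge r\operatorname{Tr}\Omega-Cs\sqrt r,\qquad\|X_A^\top PEV\|_F\le C\rho\sqrt{sr}. \tag{11}$$
These bounds hold for all $2^s$ sets $A$ with probability at least $1-3/p$. Since $\rho^2\le\delta$ and $\sqrt r\le r\delta$, they imply
$$\|X_A^\top R^A\|_F^2\ge r|A|+\tfrac12\|M\|_F^2-Csr\delta. \tag{12}$$

*Taking $A=J$.* Both $R$ and $R^J$ are group lasso residuals on the columns $J^c$, for the responses $YV-X_JU_J$ and $YV$. The residual map is the projection onto a convex set, so
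$$\|R^J-R\|_F\le\|X_JU_J\|_F\le2\delta\lambda\sqrt s.$$
By (3), $\|X_J^\top R\|_F\le\lambda\sqrt{|J|}$. Hence $\|X_J^\top R^J\|_F^2\le r|J|+Csr\delta$, and (12) gives $\|M\|_F^2\le Csr\delta$.

Next, $R^J=EV+X\Delta+(R^J-R)$. So (10) and (11) give $\|X_J^\top PR^J\|_F\le C\rho\sqrt{sr}$. It follows that $\|\beta_J\|_F^2\le4\|\Omega\beta_J\|_F^2\le Csr\delta$. By (8), $\|B_J^*\|_F^2\le(4q/r)\|\beta_J\|_F^2\le Csq\delta$. ∎

### A.6 Proof of Lemma 5

Let $\Gamma=\operatorname{diag}(\|U_j\|/\lambda)$ and $D=\operatorname{diag}(\min\{1,\Gamma_{jj}\})$. By (3), $U=\Gamma X^\top R$. Hence $XU=HYV$, where
$$H=I-(I+X\Gamma X^\top)^{-1}=X\Gamma^{1/2}(I+\Gamma^{1/2}\Sigma\Gamma^{1/2})^{-1}\Gamma^{1/2}X^\top.$$
Since $\frac12I\preceq\Sigma\preceq\frac32I$, we have $\frac25XDX^\top\preceq H\preceq2XDX^\top$.

Let $Q$ project onto the span of $X_{S\setminus J}$. As $D_{jj}\ge\delta$ on $S\setminus J$, the lower bound gives $H\succeq(\delta/5)Q$. By Lemma 4, $D$ is a convex combination of zero-one diagonal matrices of trace at most $13s$. So the upper bound and (9) give $\nu^2:=\|H^{1/2}E\|_{op}^2\le Cs\ell$.

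Let $z$ be a unit vector orthogonal to the span of $V_1$. By (8), there is $z'$ in the span of $V$ with $W^\top z'=W^\top z$ and $\|z'\|\le\kappa:=2\sqrt{q/r}$. In particular $B^*z'=B^*z$. The vector $Y^\top HYz'=Y^\top XUV^\top z'$ lies in the span of $V_1$. With $a=H^{1/2}XB^*z$, this yields
$$0=z^\top Y^\top HYz'=\langle a+H^{1/2}Ez,\ a+H^{1/2}Ez'\rangle.$$
Therefore $\|a\|^2\le2\kappa\nu\|a\|+\kappa\nu^2$, and so $\|a\|\le3\kappa\nu$.

Put $\Pi=I-V_1V_1^\top$. Since $B^*$ has rank at most $k$,
$$\|QXB^*\Pi\|_F^2\le\frac5\delta\cdot9k\kappa^2\nu^2\le\frac{Csq}{\delta}\cdot\frac{k\ell}{r}\le Csq\delta.$$
Finally, $\|(I-Q)XB^*\Pi\|_F^2\le\|X_JB_J^*\|_F^2\le Csq\delta$ by Lemma 4. ∎

### A.7 Proof of Theorem 2

The matrix $B^*V_1$ competes with $U_1$ in the second U-step, and its penalty is at most that of $B^*$. By Lemma 5 and (9),
$$F_\lambda(\hat B)-F_\lambda(B^*)\le\tfrac12\|XB^*\Pi\|_F^2+\sqrt k\,\|X_S^\top E\|_{op}\|B^*\Pi\|_F\le Cs(q\delta+k). \tag{13}$$

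Write $\hat B=\hat U\hat V^\top$ with $\hat V$ a frame, and let $\hat\Delta=\hat B-B^*$. Define $\Phi(A)^2=\sum_j(\|x_j^\top A\|-\lambda)_+^2$. By (8), $\Phi(EV_0)=0$, so Lemma 1 gives $\Phi(E\hat V)\le C\sqrt{rq}$. Expanding the left side of (13),
$$\tfrac12L(\hat B)\le Cs(q\delta+k)+\langle X_S^\top E,\hat\Delta_S\rangle+\lambda\sum_{j\in S}\|\hat\Delta_j\|+\sum_{j\notin S}\big(\|x_j^\top E\hat V\|-\lambda\big)\|\hat\Delta_j\|.$$
As $\hat\Delta$ has rank at most $2r$, the last three terms sum to at most
$$\big(\sqrt{2r}\,\|X_S^\top E\|_{op}+\lambda\sqrt s+\Phi(E\hat V)\big)\|\hat\Delta\|_F\le C\sqrt{sr}\,\sqrt{L(\hat B)}.$$
Solving the quadratic inequality gives $L(\hat B)\le Cs(r+q\delta)$. ∎

### A.8 Proof of Proposition 1

When $\rho=0$, the vector (7) equals $V^\top z_j$, so the lower bound on $\|V^\top v\|$ is not needed.

(a) The event $\mathcal E$ and inequality (5) hold with $\varepsilon=1/4$ and the same probabilities. They give $\|V_t^\top z_j\|\le\sqrt{5/4}\,(\sqrt r+\sqrt\ell)<2\sqrt{r+\ell}$. By the induction in A.3, the hidden rows vanish at the stated penalties. The loss is then at least $h\|w\|^2\ge csq$.

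(b) For orthonormal $X$, the screening step and the optimality check of that algorithm use a variable outside the working set only through $\|z_j\|$. Give the reduced run the norms of the hidden $z_j$, so that it can form the same working sets while holding the hidden rows at zero.

The joint law of the hidden $z_j$ is invariant under a common rotation. Thus each $z_j/\|z_j\|$ is uniform and independent of all inputs to the reduced run. So $\|V_t^\top z_j\|$ is still distributed as $\sqrt{1+\varepsilon}\,\chi_r$, and (5), (6) and the induction are unchanged. Every returned solution has passed the optimality check and hence satisfies (3). The argument in A.4 applies to it.

(c) The value $\|x_j^\top Y\|$ is distributed as $\chi_q$ for null $j$ and as $\sqrt{1+(1-\rho^2)\varepsilon}\,\chi_q$ for hidden $j$. With probability at least $1-C/p$, all these $\chi_q$ variables are within $3\sqrt\ell$ of $\sqrt q$, and the strong values exceed $\Theta/2$. The proof of Corollary 1 shows that $\varepsilon\ge c(\ell/q)^{1/3}$. By (2), this exceeds any required constant multiple of $\sqrt{\ell/q}$, so all null values are below all others.

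Let $P_S$ project onto the span of the selected columns. The rank-two least squares fit on them has an error of rank at most four. Comparing its residual with that of $B^*$ gives $L\le4\|P_SE\|_{op}\sqrt L$. Hence $L\le16\|P_SE\|_{op}^2\le Cs$ by fact 2. ∎
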